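# Complete-Data Inference from a Single Imputed Survey File: A Sharp Threshold under Cluster Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A singly imputed file can reproduce a debiased machine-learning estimate, but the standard error that a user computes from the file is usually too small. We determine when this can be repaired by the choice of imputed values alone. We consider single-stage samples of weakly dependent clusters of bounded size, with inclusion and response probabilities bounded away from zero. Outcomes and response indicators are independent given the covariates. For clusters of $b$ units with a common covariate value, inclusion probability $\pi$ and response probability $p=1-q$, the decisive condition is
$$(1-\pi)\,p\,\{2q+(b-1)q^2-2q^b\}\ge q .$$
If it fails and the outcome is continuous, there is a fixed table in which every imputation method undercovers for some cell, under some local perturbation of the outcome model. It fails for every $p<1$ when $b=1$. If it holds, then under a design central limit theorem and product-rate conditions, one file gives oracle-equivalent estimates and valid complete-data intervals for any finite list of means. With finitely many imputation classes and equal weights within classes, an explicit hot deck does so for all square-integrable analyses without knowing them. We also find the best coverage below the threshold. For pairs, the critical response probability tends to $(\sqrt5-1)/2$ as $\pi$ decreases to zero.

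## 1. Introduction

Statistical agencies commonly treat item nonresponse by releasing one completed column for each survey variable. Many users then analyze that column with software written for complete data. The software accounts for the sampling design but treats every entry as observed. This paper asks whether the imputed values can be chosen so that the resulting confidence intervals are correct.

Dagdoug and Haziza (2026) address the corresponding question for point estimation. They adjust the imputed values so that the weighted mean of the column equals a cross-fitted augmented inverse-probability-weighted (AIPW) estimate. Their variance estimator, however, uses response indicators and fitted nuisance functions, which the column does not contain. They also call for distribution-preserving files that serve several analyses. We study how far their construction can be taken in both directions.

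The usual remedies give the user more than one column. They include multiple imputation (Rubin, 1987), adjusted replication (Rao and Shao, 1992), fractional imputation (Kim and Fuller, 2004), and a separate data set for variance estimation (Kim, 2001). Balanced imputation (Chauvet, Deville and Haziza, 2011) removes the noise of random imputation, but is not designed to correct the complete-data standard error.

Two earlier proposals are closer to our question. Cohen (1996) imputes overdispersed values so that the standard variance formula is appropriate for a mean, which distorts the outcome distribution. Little and Rubin (2002, Section 5.2) note that standard errors remain valid if imputation is carried out separately and without bias within each ultimate cluster; see also Taljaard, Donner and Klar (2008). This calls for large clusters, since small ones often have no respondent. To our knowledge, it has not been determined how small the clusters can be, or whether precision must be sacrificed.

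A simple case explains the answer. Suppose that a binary item is collected from a small fraction of all two-person households, with independent outcomes and response probability $p$. Nonresponse multiplies the variance of an efficient estimator by $1/p$. The imputer cannot alter fully observed households, but can make the two entries agree in all the others. This multiplies the reported variance by $2-p^2$, and no larger factor is compatible with a consistent estimate. A correct standard error therefore requires $2-p^2\ge1/p$, that is, $p\ge(\sqrt5-1)/2$.

We make three contributions. First, we bound the coverage attainable by any single-imputation method, allowing covariates, unequal cluster sizes and nonnegligible sampling fractions. Second, we attain the bound for any finite list of analyses by calibrating the file to cross-fitted AIPW intervals. Third, for finitely many imputation classes with equal weights within classes, we attain it with a hot deck that needs no list. Above the threshold, both constructions have the precision of the oracle AIPW estimator.

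Section 2 gives the framework and Section 3 the lower bound. Sections 4 and 5 present the constructions. Section 6 evaluates the threshold, and Section 7 discusses limitations. Proofs are in the appendices.

## 2. Theoretical setup

### 2.1 Population and observed data

Each unit $k$ of $U=\{1,\dots,N\}$ has a covariate $x_k\in\mathbb R^d$, an outcome $y_k$ in a Borel set $\mathcal Y\subseteq\mathbb R$, and a response indicator $r_k$. The population is divided into clusters of at most $\bar b$ units, with $\bar b$ fixed. Each cluster is divided into *blocks* of units with essentially the same covariate value, in the sense of (D3) below. Let $b_k$ be the size of the block containing $k$. We write $\mathbf X$ for the covariates together with these partitions.

The sample $S$ is a union of clusters, with membership indicators $I_k$. Its respondents and nonrespondents are $S_r$ and $S_m$. The inclusion probabilities given $\mathbf X$ are $\pi_k$ and $\pi_{k\ell}$. Put $w_k=1/\pi_k$ and $\Delta_{k\ell}=\pi_{k\ell}-\pi_k\pi_\ell$. For arrays on $S$, define
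$$
\mathcal Q(a,a')=\frac1{N^2}\sum_{k,\ell\in S}\frac{\Delta_{k\ell}}{\pi_{k\ell}}w_kw_\ell a_ka'_\ell,
\qquad \|a\|^2=\frac1N\sum_{k\in S}a_k^2 .
$$

An *imputation method* produces $\tilde y_k\in\mathcal Y$ for $k\in S$, with $\tilde y_k=y_k$ on $S_r$. It may use $\mathbf X$, $\mathbf I$, $\mathbf r$, the outcomes in $S_r$, and independent randomization.

An *analysis* is a Borel function $h(x,y)$, with target $\mu(h)=N^{-1}\sum_{k\in U}h(x_k,y_k)$. Examples are means, domain totals divided by $N$, and cell proportions. With $\tilde h_k=h(x_k,\tilde y_k)$, the user computes the Horvitz–Thompson quantities
$$
\tilde\mu(h)=\frac1N\sum_{k\in S}w_k\tilde h_k,\qquad
\tilde V(h)=\mathcal Q(\tilde h,\tilde h),\qquad
\mathrm{CI}(h)=\tilde\mu(h)\pm z\,\tilde V(h)^{1/2}.
$$
Here $z=\Phi^{-1}(1-\alpha/2)$, and negative variance estimates are replaced by zero.

### 2.2 Probabilistic assumptions

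Limits are taken as $N\to\infty$. Probabilities include the randomness of $\mathbf X$.

**(A1)** Given $\mathbf X$, the vector $\mathbf I$ is independent of $(\mathbf y,\mathbf r)$.

**(A2)** Given $\mathbf X$, all the $y_k$ and $r_k$ are mutually independent, with $y_k\sim F_{x_k}$ and $r_k\sim\mathrm{Bernoulli}\{p(x_k)\}$. The function $p$ is bounded below by $\delta>0$. We write $q=1-p$.

**(A3)** Each $x_k$ has a law absolutely continuous with respect to a fixed law $P_X$. There are nonnegative functions $\beta_1,\dots,\beta_{\bar b}$ with sum one such that, for every $b$ and every $P_X$-integrable $f$,
$$
\frac1N\sum_{k\in U}f(x_k)1\{b_k=b\}\xrightarrow{\mathbb P}\int f\beta_b\,dP_X .
$$

Assumption (A3) is a law of large numbers. It covers i.i.d. units in blocks of equal size, as well as i.i.d. households whose members share their covariates.

Let $P(dx,dy)=P_X(dx)F_x(dy)$, with expectation $E_P$. For $h\in L_2(P)$, let $m_h(x)$ and $\sigma_h^2(x)$ be its conditional mean and variance.

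### 2.3 Asymptotic framework

**(D1)** There are constants $\lambda>0$ and $C_\Delta$ such that $\pi_{k\ell}\ge\lambda$ and $\sum_\ell|\Delta_{k\ell}|\le C_\Delta$. For units in different clusters, $\Delta_{k\ell}\le C_\Delta/N$.

**(D2)** For a Borel function $\pi$ with values in $[\lambda,1]$, we have $N^{-1}\sum_{k\in U}|\pi_k-\pi(x_k)|=o_{\mathbb P}(1)$.

**(D3)** For each $\varepsilon>0$, only $o_{\mathbb P}(N)$ pairs in a common block have $|x_k-x_\ell|>\varepsilon$. If $K_N(\varepsilon)$ counts the ordered pairs in different blocks of a common cluster with $|x_k-x_\ell|\le\varepsilon$, then
$$\lim_{\varepsilon\downarrow0}\limsup_N\ \mathbb E K_N(\varepsilon)/N=0 .$$

With clusters of size one, (D1) follows from the first- and second-order design conditions of Dagdoug and Haziza (2026), taken with nonrandom constants. For cluster-level covariates, (D3) holds with blocks equal to clusters. For finitely many covariate values, it holds when each cluster is split by covariate value.

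The constructions also require complete-data inference to work for functions of the covariates. The lower bound does not.

**(CL)** For every $f\in L_2(P_X)$, there is $c(f)\ge0$ such that
$$
N^{-1/2}\sum_{k\in U}(I_kw_k-1)f(x_k)\xrightarrow{\mathcal L}\mathcal N\{0,c(f)\},
\qquad N\mathcal Q(f,f)\xrightarrow{\mathbb P}c(f).
$$

This holds, for example, under simple random sampling of i.i.d. clusters of equal size.

A method tailored to one known distribution can be superefficient there, so we assess coverage over local perturbations. Let $s$ be bounded with $\int s(x,y)F_x(dy)=0$ for all $x$. Write $\mathbb P^s$ for the model in which $F_x(dy)$ is multiplied by $1+N^{-1/2}s(x,y)$. The *guaranteed coverage* of a method is
$$
\mathcal C(h)=\inf_s\ \liminf_{N\to\infty}\ \mathbb P^s\{\mu(h)\in\mathrm{CI}(h)\}.
$$
We also write $\Psi(t)=2\Phi(z\sqrt t)-1$. This is the coverage of a normal interval whose variance has been multiplied by $t$. The function $\Psi$ is increasing and concave, and $\Psi(1)=1-\alpha$.

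## 3. Limits of single imputation

### 3.1 Ties within blocks

For a small cell of a table, the reported variance depends mainly on how often members of a block fall in that cell together. Consider a block of size $b$ with $J$ nonrespondents and distinct observed outcomes. Each nonrespondent can agree with all other nonrespondents and with at most one respondent. The number of ordered pairs of distinct units that agree is therefore at most
$$
J(J-1)+2J\,1\{J<b\}. \tag{1}
$$
When $J\sim\mathrm{Binomial}(b,q)$, the expectation of (1) is $b\,\tau_b(p)$, where
$$
\tau_b(p)=2q+(b-1)q^2-2q^b .
$$

Define the following functions of $x$:
$$
\tau=\sum_b\beta_b\,\tau_b(p),\qquad
\kappa=\frac{1-\pi p}{\pi p},\qquad
\rho=\min\left\{1,\frac{(1-\pi)p(1+\tau)}{1-\pi p}\right\},
$$
with $\rho=1$ when $\pi p=1$. Let $\rho_*$ be the essential infimum of $\rho$ under $P_X$. Then $\rho_*=1$ if and only if
$$
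\{1-\pi(x)\}\,p(x)\,\tau(x)\ \ge\ 1-p(x)\qquad P_X\text{-almost everywhere}. \tag{2}
$$

### 3.2 A bound on coverage

**Theorem 1.** *Assume (A1)–(A3) and (D1)–(D3), and suppose that $F_x$ is continuous for $P_X$-almost every $x$. Suppose that (2) fails, and let $\rho_*<\rho'<1$. There are finitely many disjoint cells, each the product of a cube in $\mathbb R^d$ and an interval, whose indicators $h_1,\dots,h_M$ satisfy $E_P[\kappa\sigma_{h_j}^2]>0$ and*
$$
\min_j\ \mathcal C(h_j)<\Psi(\rho')<1-\alpha
$$
*for every imputation method.*

*Proof.* See Appendix B.1.

The method may know the table, the response probabilities and the unperturbed law $P$. It need not be a donor method, and its estimates need not be consistent or asymptotically normal.

**Remark 1.** Since $\tau_1=0$, condition (2) fails when all blocks are singletons and nonresponse has positive probability. This includes the designs of Dagdoug and Haziza (2026) that satisfy (D1) and (D2). For a continuous outcome under those designs, no adjustment of the imputed values makes complete-data intervals valid for all tables.

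For pairs, the same obstruction already appears for a single proportion.

**Proposition 1.** *Assume (A1)–(A2) with a constant covariate, $\mathcal Y=\{0,1\}$ and $0<E_P[y]<1$. Suppose that clusters of size two are selected by simple random sampling, with sampling fraction tending to $\pi\in(0,1)$. If $p<1$ and $(1-\pi)p(1+p)<1$, every imputation method satisfies, for $h(x,y)=y$,*
$$
\mathcal C(h)\le\Psi\left\{\frac{(1-\pi)p(2-p^2)}{1-\pi p}\right\}<1-\alpha .
$$

*Proof.* See Appendix B.2.

## 4. Imputation calibrated to AIPW intervals

### 4.1 Cross-fitted estimation

For $h\in L_2(P)$, write $h_k=h(x_k,y_k)$. The oracle AIPW estimator is
$$
\hat\mu_{\rm or}(h)=\frac1N\sum_{k\in S}w_k\eta_k,\qquad
\eta_k=m_h(x_k)+\frac{r_k}{p(x_k)}\{h_k-m_h(x_k)\}.
$$
By Lemma E.3, its error multiplied by $\sqrt N$ is asymptotically normal with variance
$$
v(h)=c(m_h)+E_P[\kappa\sigma_h^2].
$$

Split $S$ into a fixed number of folds, independently of $(\mathbf y,\mathbf r)$ given $(\mathbf X,\mathbf I)$. Let $\hat m_k$ and $\hat p_k$ predict $m_h(x_k)$ and $p(x_k)$ without using outcomes or response indicators from the fold of $k$. We impose the usual rate conditions (Chernozhukov et al., 2018).

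**(R)** The $\hat p_k$ lie in $[\delta_0,1]$ for a fixed $\delta_0>0$. Both $\|\hat m-m_h\|$ and $\|\hat p-p\|$ are $o_{\mathbb P}(1)$, and their product is $o_{\mathbb P}(N^{-1/2})$.

With $\hat\eta_k=\hat m_k+r_k(h_k-\hat m_k)/\hat p_k$, the estimators of Dagdoug and Haziza (2026) are
$$
\hat\mu(h)=\frac1N\sum_{k\in S}w_k\hat\eta_k,\qquad
\hat V(h)=\mathcal Q(\hat\eta,\hat\eta)+\frac1{N^2}\sum_{k\in S}w_k(1-\hat p_k)(\hat\eta_k-\hat m_k)^2 .
$$
Their variance result excludes the strong dependence between sampling indicators within a cluster. The argument extends to our designs.

**Proposition 2.** *Under (A1)–(A3), (D1)–(D3), (CL) and (R), for $h\in L_2(P)$,*
$$
\sqrt N\{\hat\mu(h)-\hat\mu_{\rm or}(h)\}=o_{\mathbb P}(1),\qquad N\hat V(h)\xrightarrow{\mathbb P}v(h).
$$

*Proof.* See Appendix C.1.

### 4.2 An oracle file

We first describe a file that uses the true distribution. On an enlarged probability space, write $y_k=F_{x_k}^{-1}(u_k)$, where the $u_k$ are independent uniform variables, independent of $(\mathbf X,\mathbf I,\mathbf r)$. Set
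$$
\theta=\min\left\{1,\frac{q}{(1-\pi)p\tau}\right\}, \tag{3}
$$
with $\theta=1$ when the denominator is zero.

Independently declare each block *linked* with probability $\theta$, evaluated at the covariate of its first unit. Assign scores $u_k^\circ$ as follows.

- Each respondent keeps $u_k^\circ=u_k$.
- Nonrespondents in an unlinked block receive independent new uniform scores.
- Nonrespondents in a linked block all receive the score of its first respondent. If it has no respondent, they share one new uniform score.

Let $y_k^\circ=F_{x_k}^{-1}(u_k^\circ)$ and $h_k^\circ=h(x_k,y_k^\circ)$. Every record has the correct conditional distribution, and the scores in a linked block attain (1). Lemma E.2 shows that
$$
N\mathcal Q(h^\circ,h^\circ)\xrightarrow{\mathbb P}\tilde v(h):=c(m_h)+E_P[\rho\kappa\sigma_h^2],
\qquad \rho_*v(h)\le\tilde v(h)\le v(h). \tag{4}
$$
Under (2), the same linking probability thus gives the correct variance for every $h$.

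### 4.3 A feasible file

Fix analyses $h_1,\dots,h_M$. Choose the imputed values in $\mathcal Y$ to minimize, to within $1/N$, the criterion
$$
\Lambda=\max_{j\le M}\frac{|\tilde\mu(h_j)-\hat\mu(h_j)|+z\,|\tilde V(h_j)^{1/2}-\hat V(h_j)^{1/2}|}{\hat V(h_j)^{1/2}} . \tag{5}
$$
If some $\hat V(h_j)$ is not positive, choose them arbitrarily.

The numerator is the largest distance between corresponding endpoints of the user's interval and the AIPW interval. Thus (5) extends calibrated imputation (Beaumont, 2005) from point estimates to intervals. A Borel criterion admits a universally measurable approximate minimizer (Bertsekas and Shreve, 1978, Proposition 7.50). The oracle file is used only to bound the minimum, so $F_x$ need not be estimated.

**Theorem 2.** *Assume (A1)–(A3), (D1)–(D3) and (CL). Let $h_1,\dots,h_M\in L_2(P)$ satisfy $v(h_j)>0$, and suppose that (R) holds for each. The file defined by (5) has the following properties for every $j$.*

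*(i) $\mathcal C(h_j)\ge\Psi(\rho_*)$.*

*(ii) If (2) holds, then under every $\mathbb P^s$,*
$$
\sqrt N\{\tilde\mu(h_j)-\hat\mu_{\rm or}(h_j)\}\to0,\qquad N\tilde V(h_j)\to v(h_j)
$$
*in probability, and the coverage of $\mathrm{CI}(h_j)$ tends to $1-\alpha$.*

*Proof.* See Appendix C.2.

Theorem 2 allows discrete outcomes. For continuous outcomes, it matches Theorem 1.

**Corollary 1.** *Assume (A1)–(A3), (D1)–(D3) and (CL), with $F_x$ continuous for almost every $x$. Consider square-integrable analyses with $v(h)>0$, and suppose that predictions satisfying (R) are available for each. A coverage level $\gamma\le1-\alpha$ can be guaranteed for every finite list of such analyses if and only if $\gamma\le\Psi(\rho_*)$. In particular, nominal coverage can be guaranteed for every list if and only if (2) holds.*

*Proof.* Sufficiency is Theorem 2(i). If $\Psi(\rho_*)<\gamma\le1-\alpha$, apply Theorem 1 with $\rho'>\rho_*$ chosen so that $\Psi(\rho')<\gamma$. ∎

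## 5. A hot deck for unspecified analyses

### 5.1 Construction and validity

Suppose that the covariate takes finitely many values, each of positive $P_X$-probability, which we call classes. Suppose also that $\pi_k$ is constant within each class. The blocks are the intersections of clusters with classes.

In a class with $n_r\ge1$ respondents and $n_m\ge1$ nonrespondents, proceed as follows.

1. Let $\hat p=n_r/(n_r+n_m)$, and let $\hat\tau$ be the average of $\tau_{b_k}(\hat p)$ over the sampled units of the class. Compute $\hat\theta$ from (3) using $\pi_k$, $\hat p$ and $\hat\tau$.
2. Rank the respondents by outcome, breaking ties at random. Give the respondent of rank $j$ the score $j/n_r$.
3. Link each block with probability $\hat\theta$, and assign scores to the nonrespondents by the rules of Section 4.2.
4. Sort the nonrespondents by score, breaking ties by label. Give the $i$th the outcome of the respondent of rank $\lceil n_r(i-\zeta_i)/n_m\rceil$, where the $\zeta_i$ are independent uniform variables on $(0,1)$.

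A class without respondents is filled arbitrarily.

Step 4 selects donors by stratification on the outcome, an idea of Kalton and Kish (1984). Matching them to provisional scores is the rank rearrangement of Iman and Conover (1982). The scores decide only which nonrespondent receives which selected value. Linking therefore changes the reported variance without changing any point estimate.

**Theorem 3.** *In this setting, assume (A1)–(A3), (D1)–(D2) and (CL). For every fixed $h\in L_2(P)$ and under every $\mathbb P^s$, the hot deck satisfies*
$$
\sqrt N\{\tilde\mu(h)-\hat\mu_{\rm or}(h)\}\to0,\qquad N\tilde V(h)\to\tilde v(h)
$$
*in probability. If $v(h)>0$, the coverage tends to $\Psi\{\tilde v(h)/v(h)\}\ge\Psi(\rho_*)$. Under (2), this limit is $1-\alpha$.*

*Proof.* See Appendix D.1.

### 5.2 Correlated outcomes

Assumption (A2) excludes residual correlation within clusters. The next result measures the effect of such correlation in the simplest design.

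**Proposition 3.** *Suppose that there is one class and that clusters of size $b\ge2$ are selected by simple random sampling, with sampling fraction tending to $\pi\in(0,1)$. Let the outcome vectors of the clusters be i.i.d. with exchangeable coordinates. Let the $r_k$ be i.i.d. with mean $p\in(0,1)$, and let $\mathbf y$, $\mathbf r$ and $\mathbf I$ be independent. Apply the hot deck with every block linked.*

*If $h$ has variance $\sigma^2\in(0,\infty)$ and intracluster correlation $\chi$, then $\sqrt N\{\tilde\mu(h)-\mu(h)\}$ has a centered normal limit with some variance $v>0$, and*
$$
N\tilde V(h)\xrightarrow{\mathbb P}v+\frac{\sigma^2}{\pi p}\left\{(1-\chi)(1-\pi)p\,\tau_b(p)-q\right\}.
$$

*Proof.* See Appendix D.2.

The fully linked hot deck therefore has at least nominal limiting coverage exactly when (2) holds with $\tau$ multiplied by $1-\chi$.

## 6. Numerical illustration

Suppose that all blocks have size $b\ge2$ and that $\pi$ and $p<1$ are constant. Dividing (2) by $(1-\pi)q$ gives
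$$
2-(1-\pi)^{-1}+(b-3)q-(b-1)q^2-2q^{b-1}+2q^b\ge0 .
$$
For $\pi<1/2$, this polynomial is positive at $q=0$, negative at $q=1$ and positive for large $q$. Its coefficients change sign twice, so Descartes' rule gives exactly one root in $(0,1)$. Condition (2) then says that $p$ is at least a critical value.

**Table 1.** Critical response probability and best guaranteed coverage $\Psi(\rho_*)$ of nominal 95% intervals. Entries are evaluated from the formulas as $\pi\downarrow0$.

| Block size $b$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Critical $p$ | 1 | 0.618 | 0.403 | 0.293 | 0.228 | 0.107 |
| Coverage (%) at $p=0.5$ | 83.4 | 93.3 | 95 | 95 | 95 | 95 |
| Coverage (%) at $p=0.3$ | 71.7 | 86.2 | 92.2 | 95 | 95 | 95 |

For $\pi>1/2$, the polynomial is negative near $q=0$. Nominal coverage for all tables is then impossible at response probabilities just below one, for each fixed block size. The user's finite population correction reduces the variance contributed by ties, whereas the nonresponse variance receives no such correction.

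## 7. Final remarks

Within our model, condition (2) determines whether a single completed column of a continuous outcome can supply both estimates and standard errors for arbitrary finite lists of analyses. When it can, the precision of the oracle AIPW estimator is retained.

The results have several limits. They are asymptotic and concern fixed analyses of individual records. Linking deliberately increases agreement within clusters, so the file should not be used to estimate intracluster association. We do not provide a fast algorithm for (5), although the hot deck needs only sorting. For discrete outcomes, necessity is proved only in the setting of Proposition 1. Proposition 3 evaluates one method and does not give the optimal threshold under correlated outcomes. That threshold, and its analogue for multistage designs, remain open.

## Appendix A. Notation

The letter $C$ denotes a constant depending only on the constants in the assumptions. For an analysis $h$, put
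$$
\epsilon_k=h_k-m_h(x_k),\qquad g(x,u)=h\{x,F_x^{-1}(u)\},\qquad e(x,u)=g(x,u)-m_h(x).
$$
Bold versions denote the corresponding vectors for a list of analyses. Let $\varphi=(1-\pi)(1+\tau)/\pi$. Since $\kappa=(1-\pi)/\pi+q/(\pi p)$,
$$
\frac{1-\pi}{\pi}(1+\theta\tau)=\min(\varphi,\kappa)=\rho\kappa. \tag{6}
$$
For $k$ and $\ell$ in the same cluster, including $k=\ell$,
$$
\Delta_{k\ell}w_kw_\ell/\pi_{k\ell}=(1-\pi_k)/\pi_k^2. \tag{7}
$$

We use Le Cam's third lemma in the following form (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). Suppose that $(W_N,\log dQ_N/dP_N)$ converges in law under $P_N$ to $(W,Y)$, with $\mathbb E e^Y=1$. Then $Q_N$ is contiguous to $P_N$, and $\mathbb E_{Q_N}f(W_N)\to\mathbb E[f(W)e^Y]$ for bounded continuous $f$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 1

We bound the sum of the reported variances over a fine table and then apply Lemma E.4.

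**Choice of the table.** The set $\{\rho<\rho'\}$ has positive probability, and $\varphi<\rho'\kappa$ on it. Both functions are bounded. Approximating this set in $P_X$-measure gives a finite union $D$ of half-open dyadic cubes with
$$
E_P[1_D\varphi]<\rho'E_P[1_D\kappa]. \tag{8}
$$

Fix $\gamma>0$. By (D3), we can divide $D$ into finitely many cubes of diameter at most $\varepsilon$, where $\limsup_N\mathbb EK_N(\varepsilon)/N\le\gamma$. By continuity of $F_x$ and dominated convergence, there is a finite partition $\mathcal T$ of $\mathbb R$ into intervals such that
$$
E_P\left[\max_{T\in\mathcal T}F_x(T)\right]\le\gamma. \tag{9}
$$

Let $h_j$ be the indicators of the products of these cubes and intervals, and let $v_j=E_P[\kappa\sigma_{h_j}^2]$. Discard the cells with $v_j=0$. Those remaining have $E_Ph_j>0$. Since $\sum_TF_x(T)\{1-F_x(T)\}\ge1-\max_TF_x(T)$,
$$
\sum_jv_j\ge E_P[1_D\kappa]-C\gamma. \tag{10}
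$$
Also, $\sum_j(E_Ph_j)^2\le\max_jE_Ph_j\le\gamma$.

**Pairs in different clusters.** Fix any imputation method. Let $W_j$ be the part of $N\mathcal Q(\tilde h_j,\tilde h_j)$ contributed by pairs in a common cluster, including diagonal pairs. By (7), $0\le W_j\le\bar b/\lambda^2$. As $\tilde h_j\ge0$, (D1) gives
$$
N\tilde V(h_j)\le W_j+(C_\Delta/\lambda)\,\tilde\mu(h_j)^2 .
$$
The right side is bounded, so $\mathrm{CI}(h_j)$ has length at most $CN^{-1/2}$.

Under every $\mathbb P^s$, $\mu(h_j)\to E_Ph_j>0$ in probability. On the event of coverage, $\tilde\mu(h_j)$ is within $CN^{-1/2}$ of $\mu(h_j)$. Hence
$$
L_j=W_j+2(C_\Delta/\lambda)(E_Ph_j)^2
$$
satisfies $\mathbb P^s\{\mu(h_j)\in\mathrm{CI}(h_j),\,N\tilde V(h_j)>L_j\}\to0$. Moreover, $\sum_jL_j\le\sum_jW_j+C\gamma$.

**Pairs in a common cluster.** A pair contributes to $\sum_jW_j$ only if its completed records lie in the same cell, and it then contributes once. There are three cases.

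First, pairs in different blocks contribute at most $\lambda^{-2}K_N(\varepsilon)/N$ in total.

Second, call a block exceptional if two of its observed outcomes lie in the same interval of $\mathcal T$. For fixed $s$ and large $N$, the perturbed conditional laws are at most $2F_x$. By conditional independence, the expected number of exceptional blocks is at most $2\bar b\,\mathbb E\sum_k\max_TF_{x_k}(T)$. By (A3) and (9), their expected contribution has upper limit at most $C\gamma$.

Third, consider any other sampled block. It contributes nothing unless one of its covariates lies in $D$. Each of its nonrespondents shares an interval with at most one respondent, so its contribution is at most
$$
\frac1N\,\frac{1-\pi_k}{\pi_k^2}\,\bigl[b+J(J-1)+2J1\{J<b\}\bigr].
$$
Sum this bound over all sampled blocks meeting $D$. The conditional mean of the bracket is a polynomial in the response probabilities of the block, equal to $b\{1+\tau_b(p)\}$ when they coincide. Apply Lemma E.1(iii) to $p$ and $1_D$, followed by Lemma E.1(i) and bounded convergence. The expectation of the sum tends to $E_P[1_D\varphi]$. It does not depend on $s$.

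**Conclusion.** For every $s$,
$$
\limsup_N\ \mathbb E^s\sum_jL_j\le E_P[1_D\varphi]+C\gamma .
$$
By (8) and (10), the right side is less than $\rho'\sum_jv_j$ when $\gamma$ is small enough. This choice of $\gamma$ does not depend on the method. Lemma E.4 completes the proof. ∎

### B.2 Proof of Proposition 1

Let $\sigma^2$ be the variance of $y$ under $P$. Let $n_c$ be the number of sampled clusters, and let $f$ be the fraction whose two completed values differ. A cluster total $t\in\{0,1,2\}$ satisfies $t^2=2t-1\{t=1\}$. The variance formula for simple random sampling therefore gives
$$
N\tilde V(h)=\frac{1-\pi_k}{2\pi_k}\,\frac{n_c}{n_c-1}\,\bigl[4\tilde\mu(h)\{1-\tilde\mu(h)\}-f\bigr].
$$
This is bounded, so $\tilde\mu(h)=E_P[y]+o_{\mathbb P^s}(1)$ on the event of coverage. Fully observed clusters cannot be changed, so $f\ge2p^2\sigma^2-o_{\mathbb P^s}(1)$. Thus, on the event of coverage,
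$$
N\tilde V(h)\le\frac{1-\pi}{\pi}(2-p^2)\sigma^2+o_{\mathbb P^s}(1).
$$
Apply Lemma E.4 with $M=1$, $v_1=\kappa\sigma^2$, and $L_1$ equal to this constant plus $\gamma$. Then let $\gamma\downarrow0$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 2

We use the decomposition of Dagdoug and Haziza (2026). With $p_k=p(x_k)$ and $m_k=m_h(x_k)$,
$$
\hat\eta_k-\eta_k=\left(1-\frac{r_k}{p_k}\right)(\hat m_k-m_k)
-\frac{r_k\epsilon_k(\hat p_k-p_k)}{p_k\hat p_k}
+\frac{r_k(\hat m_k-m_k)(\hat p_k-p_k)}{p_k\hat p_k}. \tag{11}
$$
For $a=\sigma_h$ or $a=\epsilon$, and any $K>0$,
$$
\|a(\hat p-p)\|\le K\|\hat p-p\|+\|a1\{|a|>K\}\| .
$$
By (A3) and conditional Markov's inequality, the last term is small in probability for large $K$. Hence $\|a(\hat p-p)\|=o_{\mathbb P}(1)$.

**Point estimator.** Multiply (11) by $N^{-1/2}w_k$ and sum over one fold. Condition on $\mathbf X$, $\mathbf I$, the folds and the data outside that fold. The first two sums have independent centered terms. Their conditional variances are at most $C\|\hat m-m_h\|^2$ and $C\|\sigma_h(\hat p-p)\|^2$. The third sum is at most $C\sqrt N\|\hat m-m_h\|\|\hat p-p\|$ in absolute value. All three sums are $o_{\mathbb P}(1)$, and the number of folds is fixed.

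**Variance estimator.** Equation (11) also gives $\|\hat\eta-\eta\|=o_{\mathbb P}(1)$. By Lemma E.1(ii) and Cauchy–Schwarz,
$$
N\hat V(h)=N\mathcal Q(\eta,\eta)+\frac1N\sum_{k\in S}w_kr_k\frac{1-p_k}{p_k^2}\epsilon_k^2+o_{\mathbb P}(1).
$$
The second term tends to $E_P[q\sigma_h^2/p]$ by truncation, conditional Chebyshev's inequality and Lemma E.1(i). Lemma E.2 gives the limit of the first. The two limits sum to $v(h)$ because $(1-\pi)/(\pi p)+q/p=\kappa$. ∎

### C.2 Proof of Theorem 2

We change $O_{\mathbb P}(\sqrt N)$ imputed values in the oracle file so that its point estimates agree with $\hat\mu_{\rm or}$ to within $O(1/N)$.

**Initial discrepancy.** The vector of discrepancies in the weighted totals is
$$
R_0=\sum_{k\in S}w_k(\boldsymbol\eta_k-\mathbf h_k^\circ)
=\sum_{k\in S}w_k\left\{\frac{r_k}{p(x_k)}-1\right\}\mathbf e(x_k,u_k^\circ).
$$
Given $(\mathbf X,\mathbf I,\mathbf r)$, the terms are centered and independent across blocks. Bounded block sizes and (A3) give $|R_0|=O_{\mathbb P}(\sqrt N)$.

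**Available changes.** Give each nonrespondent another independent uniform score $u_k'$, and put $d_k=\mathbf e(x_k,u'_k)-\mathbf e(x_k,u_k^\circ)$. Replacing its value by $F_{x_k}^{-1}(u_k')$ subtracts $w_kd_k$ from the discrepancy. Both values lie in $\mathcal Y$ almost surely.

For $x\sim P_X$ and independent uniform variables $u,u'$, define the symmetric measure
$$
\nu(A)=\mathbb E\bigl[q(x)\,1\{\mathbf e(x,u')-\mathbf e(x,u)\in A\}\bigr].
$$
Let $\mathcal E\subseteq\mathbb R^M$ be the span of its support. If $a\perp\mathcal E$, then
$$
0=\int(a^\top t)^2\,\nu(dt)=2\,\mathbb E\bigl[q(x)\{a^\top\mathbf e(x,u)\}^2\bigr].
$$
Units with $q(x_k)=0$ respond and contribute nothing to $R_0$. By the absolute continuity in (A3), $R_0$ and all the $d_k$ therefore lie in $\mathcal E$ almost surely. If $\mathcal E=\{0\}$, no change is needed.

Otherwise, choose a basis $(a_i)$ of $\mathcal E$ from the support of $\nu$. There is $c_0>0$ such that $\max_i|R^\top a_i|\ge2c_0|R|$ for all $R\in\mathcal E$. Each open ball of radius $c_0$ about one of the points $\pm a_i$ has positive $\nu$-measure.

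Given $(\mathbf X,\mathbf I)$, the number of $k\in S_m$ with $d_k$ in such a ball has variance $O(N)$, by independence across blocks. By Lemma E.1(i), its conditional mean divided by $N$ has a positive limit. Thus, for some $c_1>0$, every ball contains at least $c_1N$ of the $d_k$ with probability tending to one.

**Removing the discrepancy.** For any current discrepancy $R\in\mathcal E$, one of the balls has the property that all its members satisfy
$$
R^\top w_kd_k\ge c_0|R|,\qquad |w_kd_k|\le C_0,
$$
where $C_0\ge c_0$ is fixed. If $|R|\ge C_0^2/c_0$, using one of them gives
$$
|R-w_kd_k|^2\le|R|^2-2c_0|R|+C_0^2\le(|R|-c_0/2)^2 .
$$
After at most $2|R_0|/c_0+1=O_{\mathbb P}(\sqrt N)$ steps, the discrepancy is below $C_0^2/c_0$. With probability tending to one, no ball is exhausted, so each step can use a new unit.

Each step changes $\mathbf h_k^\circ$ by a bounded amount. The total change is therefore $O_{\mathbb P}(N^{-1/4})$ in the norm $\|\cdot\|$. By Lemma E.1(ii), the limit (4) is unaffected.

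**Conclusion.** Evaluate (5) at this modified file. Proposition 2 and (4) show that the approximate minimizer satisfies
$$
\Lambda\le z(1-\sqrt{\rho_*})+o_{\mathbb P}(1). \tag{12}
$$
By the contiguity in Lemma E.3, both (12) and Proposition 2 hold under every $\mathbb P^s$.

The definition of $\Lambda$ implies that $\mu(h_j)\in\mathrm{CI}(h_j)$ whenever
$$
|\hat\mu(h_j)-\mu(h_j)|\le(z-\Lambda)\hat V(h_j)^{1/2}.
$$
Lemma E.3 now gives (i). Under (2), (12) reads $\Lambda=o_{\mathbb P}(1)$, which gives (ii). ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 3

Work under $\mathbb P$ and within one class, omitting $x$ from the notation. If $p=1$, nothing is imputed. Otherwise, Lemma E.1(i) shows that $n_r/N$ and $n_m/N$ have positive limits and that $\hat\theta\to\theta$ in probability.

**Coupling with the oracle file.** We may rank respondents by $u_k$, since this breaks outcome ties uniformly at random. Use the same new uniform scores in the hot deck and the oracle file. Decide whether each block is linked by comparing one uniform variable with $\hat\theta$ and $\theta$, respectively. The decisions differ in $o_{\mathbb P}(N)$ blocks.

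Given $(\mathbf X,\mathbf I,\mathbf r)$, the $u_k^\circ$ are uniform and independent across clusters. By Chebyshev's inequality and monotonicity, their empirical distribution functions among respondents and among nonrespondents converge uniformly to the identity in probability.

For respondents, this gives $\max_j|u_{(j)}-j/n_r|=o_{\mathbb P}(1)$. The scores $\hat u_k$ from Step 3 consequently satisfy
$$
n_m^{-1}\sum|\hat u_k-u_k^\circ|=o_{\mathbb P}(1),
$$
where the sum is over nonrespondents. Their empirical distribution function therefore also converges uniformly to the identity. If $i(k)$ is the position of $k$ in Step 4, it follows that $\max_k|i(k)/n_m-\hat u_k|=o_{\mathbb P}(1)$.

Every possible donor for position $i$ has its latent uniform variable within $\varepsilon_N$ of $i/n_m$, where $\varepsilon_N=o_{\mathbb P}(1)$ does not depend on $i$ or on the $\zeta_i$. Writing $\tilde u_k$ for the latent variable of the selected donor, we obtain
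$$
n_m^{-1}\sum|\tilde u_k-u_k^\circ|=o_{\mathbb P}(1). \tag{13}
$$

**Variance estimator.** Let $g_0$ be a continuous approximation to $g$ in $L_2[0,1]$. By (13), the average of $\{g_0(\tilde u_k)-g_0(u_k^\circ)\}^2$ tends to zero in probability. Each donor is used at most $n_m/n_r+2$ times, so
$$
\sum_{\rm nonresp.}(g-g_0)^2(\tilde u_k)\le\left(\frac{n_m}{n_r}+2\right)\sum_{\rm resp.}(g-g_0)^2(u_k).
$$
The $u_k$ and $u_k^\circ$ are uniform. Markov's inequality, followed by $g_0\to g$ in $L_2$, gives
$$
\|\tilde h-h^\circ\|=o_{\mathbb P}(1) \tag{14}
$$
after summing over classes. Lemmas E.1(ii) and E.2 then give $N\tilde V(h)\to\tilde v(h)$ in probability.

**Point estimator.** Condition on everything except the $\zeta_i$. Each respondent is used $n_m/n_r$ times in expectation. The imputed total therefore has conditional mean $n_m\bar h_r$, where $\bar h_r$ is the respondent mean. Its terms are independent, and its conditional variance is at most
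$$
2n_m\sup_{|u-u'|\le\varepsilon_N}|g_0(u)-g_0(u')|^2+2\frac{n_m}{n_r}\sum_{\rm resp.}(g-g_0)^2(u_k).
$$
Letting $N\to\infty$ and then $g_0\to g$ shows that this conditional variance is $o_{\mathbb P}(N)$. Finally,
$$
(n_r+n_m)\bar h_r-\sum_{\rm sampled}\eta_k
=\left(\frac1{\hat p}-\frac1p\right)\sum_{\rm resp.}\epsilon_k=o_{\mathbb P}(\sqrt N).
$$
The weights are bounded and constant within classes. Summing over classes gives
$$
\sqrt N\{\tilde\mu(h)-\hat\mu_{\rm or}(h)\}=o_{\mathbb P}(1). \tag{15}
$$
Lemma E.3 transfers both limits to $\mathbb P^s$ and gives the coverage statement. ∎

### D.2 Proof of Proposition 3

Let $F$ be the marginal outcome distribution. Given the outcomes, draw the $u_k$ independently and uniformly on $[F(y_k-),F(y_k)]$. They are marginally uniform, exchangeable within clusters and independent between clusters, and $y_k=F^{-1}(u_k)$ almost surely.

The proofs of (14) and (15) used only uniform margins given $(\mathbf X,\mathbf I,\mathbf r)$ and independence between clusters of bounded size. Both therefore hold here with $\theta=1$.

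Since $\sum_{k\in S}w_k=N$,
$$
\sqrt N\{\hat\mu_{\rm or}(h)-\mu(h)\}=N^{-1/2}\sum_{k\in U}(I_kw_kr_k/p-1)\epsilon_k .
$$
Given $\mathbf I$, the sampled and nonsampled clusters form two independent groups of i.i.d. centered terms. The central limit theorem gives a normal limit with variance
$$
v=\sigma^2\left[\frac{1-\pi}{\pi}\{1+(b-1)\chi\}+\frac q{\pi p}\right]>0 .
$$

The quantity $N\mathcal Q(h^\circ,h^\circ)$ equals $(1-\pi_k)/(b\pi_k)$ times the sample variance of the i.i.d. completed cluster totals. Pairs tied by the construction have covariance $\sigma^2$, and the other pairs have covariance $\chi\sigma^2$. The expected number of ordered tied pairs of distinct units is $b\tau_b(p)$. Hence
$$
N\mathcal Q(h^\circ,h^\circ)\xrightarrow{\mathbb P}\frac{1-\pi}{\pi}\,\sigma^2\{1+(b-1)\chi+(1-\chi)\tau_b(p)\}.
$$
Subtracting $v$ and using (14), (15) and Lemma E.1(ii) proves the result. ∎

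## Appendix E. Auxiliary lemmas

Throughout this appendix, (A1)–(A3) and (D1)–(D3) are assumed.

**Lemma E.1.**

*(i) If $f$ is $P_X$-integrable and $\psi$ is Lipschitz on $[\lambda,1]$, then*
$$
\frac1N\sum_{k\in S}\psi(\pi_k)f(x_k)1\{b_k=b\}\xrightarrow{\mathbb P}E_P[\pi\psi(\pi)f\beta_b].
$$
*Inserting $r_k$ in the sum inserts $p$ in the limit.*

*(ii) For all arrays, $N|\mathcal Q(a,a')|\le C\|a\|\|a'\|$.*

*(iii) If $f\in L_2(P_X\otimes du)$, then, summing over blocks $B$,*
$$
\frac1N\sum_B\sum_{k,\ell\in B}\int_0^1\{f(x_k,u)-f(x_\ell,u)\}^2du=o_{\mathbb P}(1).
$$

*Proof.* For (i), (A3) allows truncation to bounded $f$. The conditional variance given $\mathbf X$ is then $O(1/N)$ by (D1), with or without $r_k$. The conditional mean converges by (D2) and (A3).

For (ii), the symmetric matrix with entries $\Delta_{k\ell}w_kw_\ell/\pi_{k\ell}$ has absolute row sums at most $C_\Delta/\lambda^3$. Its operator norm has the same bound.

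For (iii), the claim follows from (D3) when $f$ is continuous with compact support. Such functions are dense in $L_2$. For any $f$, the displayed expression is at most $4\bar bN^{-1}\sum_k\int f(x_k,u)^2du$, which tends to $4\bar b\|f\|_{L_2}^2$ by (A3). Approximation completes the proof. ∎

**Lemma E.2.** *Under (CL), every $h\in L_2(P)$ satisfies (4) and*
$$
N\mathcal Q(\eta,\eta)\xrightarrow{\mathbb P}c(m_h)+E_P\left[\frac{1-\pi}{\pi p}\sigma_h^2\right].
$$

*Proof.* Write $h_k^\circ=m_h(x_k)+e_k$, with $e_k=e(x_k,u_k^\circ)$. By (CL) and (6), the limit in (4) follows from
$$
N\mathcal Q(m_h,e)\xrightarrow{\mathbb P}0,\qquad
N\mathcal Q(e,e)\xrightarrow{\mathbb P}E_P\left[\frac{1-\pi}{\pi}(1+\theta\tau)\int_0^1e^2\,du\right].
$$
Each $u_k^\circ$ is conditionally uniform. By Lemma E.1(ii), (A3) and $L_2$ approximation, it suffices to prove these statements for bounded $m_h$ and bounded $e$ with $\int e\,du=0$.

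Condition on $(\mathbf X,\mathbf I)$. The vectors $(e_k)_{k\in B}$ are independent across blocks. By the row-sum bound, changing one of them changes either form by $O(1/N)$. The Efron–Stein inequality gives conditional variances $O(1/N)$.

The first form has conditional mean zero. By (7), the second has conditional mean
$$
\frac1N\sum_{B\subseteq S}\ \sum_{k,\ell\in B}\frac{1-\pi_k}{\pi_k^2}\,t_{k\ell}\int_0^1e(x_k,u)e(x_\ell,u)\,du .
$$
Here $t_{k\ell}$ is the conditional probability that the construction gives $k$ and $\ell$ the same score. We have used the fact that, given the response and linking indicators, two scores are either identical or independent.

For a block of size $b$ with a common covariate value, (1) gives $\sum_{k,\ell}t_{k\ell}=b\{1+\theta\tau_b(p)\}$. Lemma E.1(iii), applied to $e$, $p$ and $\theta$, therefore reduces the conditional mean to
$$
\frac1N\sum_{k\in S}\frac{1-\pi_k}{\pi_k^2}\bigl[1+\theta(x_k)\tau_{b_k}\{p(x_k)\}\bigr]\int_0^1e(x_k,u)^2du+o_{\mathbb P}(1).
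$$
Lemma E.1(i) gives the required limit. The inequalities in (4) follow from $\rho_*\le\rho\le1$ and $c(m_h)\ge0$.

For $\eta$, repeat the argument with $e_k=r_ke(x_k,u_k)/p(x_k)$. These variables are conditionally independent and centered, with variances $\sigma_h^2(x_k)/p(x_k)$. Only diagonal terms remain in the conditional mean. ∎

**Lemma E.3.** *Each $\mathbb P^s$ is contiguous to $\mathbb P$. Under (CL), for every $h\in L_2(P)$ and under every $\mathbb P^s$,*
$$
\sqrt N\{\hat\mu_{\rm or}(h)-\mu(h)\}\xrightarrow{\mathcal L}\mathcal N\{0,v(h)\}.
$$

*Proof.* The scaled error is $A_1+A_2$, where
$$
A_1=N^{-1/2}\sum_{k\in U}(I_kw_k-1)m_h(x_k),\qquad
A_2=N^{-1/2}\sum_{k\in U}\left\{\frac{I_kw_kr_k}{p(x_k)}-1\right\}\epsilon_k .
$$
Put $A_3=N^{-1/2}\sum_{k\in U}s(x_k,y_k)$. Under $\mathbb P$ and given $(\mathbf X,\mathbf I,\mathbf r)$, the pair $(A_2,A_3)$ is a sum of independent centered vectors. By (A3) and Lemma E.1(i), its conditional covariance matrix tends to $\operatorname{diag}(E_P[\kappa\sigma_h^2],E_P[s^2])$. Lindeberg's condition follows by applying (A3) to $E_P[\epsilon^21\{|\epsilon|>K\}\mid x]$ and letting $K\to\infty$.

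The term $A_1$ is fixed by this conditioning and satisfies (CL). Thus $(A_1,A_2,A_3)$ converges to a vector of independent normal variables. The log likelihood ratio of $\mathbb P^s$ is $A_3-E_P[s^2]/2+o_{\mathbb P}(1)$. Le Cam's third lemma gives contiguity and leaves the limit of $A_1+A_2$ unchanged. ∎

The last lemma adapts the classical Hájek–Le Cam argument to several intervals whose squared lengths have a bounded sum. For efficiency theory under dependent sampling designs, see also Chiba and Morikawa (2026). Let $\mathcal O$ be the σ-algebra generated by everything an imputation method may use.

**Lemma E.4.** *Let $h_1,\dots,h_M$ be bounded, with $v_j=E_P[\kappa\sigma_{h_j}^2]>0$. Fix an imputation method. Suppose that nonnegative, uniformly bounded, $\mathcal O$-measurable variables $L_j=L_{N,j}$ satisfy, for every $s$ and $j$,*
$$
\mathbb P^s\{\mu(h_j)\in\mathrm{CI}(h_j),\ N\tilde V(h_j)>L_j\}\to0,\qquad
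\limsup_N\mathbb E^s\sum_jL_j\le\bar L .
$$
*If $\bar L<\rho'\sum_jv_j$, then $\min_j\mathcal C(h_j)<\Psi(\rho')$.*

*Proof.* Let $o_k=I_kr_k$, and let $\Sigma(x)$ be the conditional covariance matrix of $\mathbf h$. Define
$$
G_N=N^{-1/2}\sum_{k\in U}(1-o_k)\boldsymbol\epsilon_k,\qquad
Z_N=N^{-1/2}\sum_{k\in U}o_k\kappa(x_k)\boldsymbol\epsilon_k,
$$
$$
\Omega=E_P[(1-\pi p)\Sigma],\qquad H=E_P[(1-\pi p)\kappa\Sigma]=E_P[\pi p\kappa^2\Sigma].
$$
Then $\Omega_{jj}>0$ and $\Omega_{jj}+H_{jj}=v_j$. Moreover,
$$
\sqrt N\{\mu(\mathbf h)-\tilde\mu(\mathbf h)\}=G_N-A_N
$$
for an $\mathcal O$-measurable vector $A_N$.

**The unobserved outcomes.** For $t\in\mathbb R^M$, write $\mathbb P^t$ for the perturbation $s=\kappa\,t^\top(\mathbf h-m_{\mathbf h})$. Given $\mathcal O$, the unobserved $\boldsymbol\epsilon_k$ are independent and bounded. They have means $N^{-1/2}\kappa(x_k)\Sigma(x_k)t$ and covariance matrices $\Sigma(x_k)+O(N^{-1/2})$.

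By (A3), Lemma E.1(i) and the Berry–Esseen bound, the conditional distribution function of $G_{N,j}$ converges uniformly, in $\mathbb P^t$-probability, to that of $\mathcal N\{(Ht)_j,\Omega_{jj}\}$.

**The observed data.** Under $\mathbb P$, the conditional central limit theorem gives $Z_N\to\mathcal N(0,H)$ in law. The log likelihood ratio of $\mathbb P^t$ restricted to $\mathcal O$ is $t^\top Z_N-t^\top Ht/2+o_{\mathbb P}(1)$.

Choose a subsequence along which $(A_N,L_N,Z_N)$ converges in law under $\mathbb P$, allowing the coordinates of $A_N$ to take values in $[-\infty,\infty]$. Denote the limit by $(A,L,Z)$ and its law by $Q_0$. By Le Cam's third lemma, along the same subsequence the limit under $\mathbb P^t$ is $Q_t$, where
$$
dQ_t/dQ_0=\exp(t^\top Z-t^\top Ht/2).
$$
In particular, $\mathbb E_{Q_t}\sum_jL_j\le\bar L$. Along this subsequence, the upper limit of the coverage of $\mathrm{CI}(h_j)$ under $\mathbb P^t$ is at most
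$$
c_j(t)=\Pr\bigl\{|(Ht)_j+\Omega_{jj}^{1/2}\xi-A_j|\le z\sqrt{L_j}\bigr\}.
$$
Here $(A,L,Z)\sim Q_t$ and $\xi$ is an independent standard normal variable. The passage to the limit is valid because integrating over $\xi$ gives a bounded continuous function of $(A_j,L_j)$, equal to zero at $A_j=\pm\infty$.

**Averaging over perturbations.** Give $t$ the prior $\mathcal N(0,\omega\,\mathrm{Id})$. Conditionally on $(A,L,Z)$, it is normal with covariance matrix $(H+\omega^{-1}\mathrm{Id})^{-1}$. Thus $(Ht)_j+\Omega_{jj}^{1/2}\xi$ is conditionally normal with variance
$$
v_{j,\omega}=\Omega_{jj}+\bigl\{H(H+\omega^{-1}\mathrm{Id})^{-1}H\bigr\}_{jj},
$$
which tends to $v_j$ as $\omega\to\infty$.

An interval of given length has the greatest normal probability when it is centered at the mean. The prior average $\bar c_j$ of $c_j(t)$ is therefore at most $\mathbb E\Psi(L_j/v_{j,\omega})$. By concavity of $\Psi$,
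$$
\frac{\sum_jv_{j,\omega}\bar c_j}{\sum_jv_{j,\omega}}
\le\Psi\left(\frac{\bar L}{\sum_jv_{j,\omega}}\right)<\Psi(\rho')
$$
for sufficiently large $\omega$. Hence $c_j(t)<\Psi(\rho')$ for some $j$ and $t$. Since $\mathcal C(h_j)\le c_j(t)$, the result follows. ∎
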